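\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

\title{Two-layer general transformation neural networks as spectral elements: Optimal approximation orders for generic shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General transformation neural networks (GTNNs) multiply the affine map of a neuron by a trainable function $\psi$. They were introduced as a heuristic analogue of spectral elements. We analyze two-layer ReLU GTNNs with $M$ neurons, unrestricted weights and polynomial $\psi$ of degree $k$, in the $L^p$ norm on a cube of dimension $d\ge2$, with $1\le p<\infty$. First, discontinuous simplicial elements of degree $k+1$ are limits of such networks, with boundedly many neurons per simplex, if and only if $k\ge d-1$. Second, for large $k$ and an open dense set of smooth interfaces, a unit jump is approximated with error $M^{-\Theta(k^{d/(d-1)})/p}$, so the order is superlinear in the degree. This leads to the main result: for these interfaces and $k\ge C_dp^{d-1}$, every piecewise smooth function is approximated with error $O(M^{-(k+2)})$, as if it were a smooth function of one variable. The order is exact unless the pieces are polynomials of degree at most $k+1$, and the threshold on $k$ is sharp up to a factor depending on $d$. In the plane, quadratic and cubic transformation networks have $L^2$ errors of exact order $M^{-1}$ and $M^{-5/2}$ for every smooth interface that carries a nonvanishing jump and contains no arc of a line or a conic, respectively.
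\end{abstract}

\section{Introduction}
The approximation theory of neural networks now covers Barron functions \citep{Barron}, smooth functions \citep{Yarotsky} and piecewise smooth functions \citep{PV,IF}. The last class models shock waves, material interfaces and edges in images. It is harder than the smooth class, because an approximant must find a curved surface as well as the values on its two sides. The known networks that do this to high order are deep, and for the ReLU activation the depth must grow with the order \citep{PV}.

\subsection{Motivation}
\citet{WG} proposed to enrich the neuron instead. Their general transformation neural networks (GTNNs) are built from the units $\sigma((w^\top x+b)\psi(x;\hat\theta))$. Affine and quadratic $\psi$ give the quadratic and cubic transformation networks (QTNNs and CTNNs). The guiding idea is that a two-layer ReLU GTNN should behave like a spectral element function on a trainable mesh, and experiments on oscillatory targets and sharp fronts support it.

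However, the error bounds of \citet{WG} have the same orders as those of conventional networks, so they do not measure the benefit of $\psi$. The analogy itself also needs proof. A spectral element is local, whereas the kink of a neuron extends across the domain, and a two-layer network has no later layer to cut it off. We therefore ask when two-layer GTNNs contain spectral elements, and what order their trainable curved mesh delivers on a shock.

\subsection{Our contribution}
Let $\psi$ be a polynomial of degree $k$, let $M$ be the width, and measure errors in $L^p$ with $1\le p<\infty$. The weights are unrestricted throughout.

We first show that the analogy holds exactly when the degree $k+1$ of the neuron reaches the dimension $d$. In that case every discontinuous piecewise polynomial of degree $k+1$ on $N$ simplices is a limit of networks of width $O(N)$. Otherwise, not even one interior simplex is a limit of networks of bounded width (Theorem \ref{thm:elements}).

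We then show that the curved mesh does much better than the analogy suggests. The standard approximation of an interface by polynomial graphs of degree $k$ gives the error $M^{-(k+1)/(p(d-1))}$ for a unit jump. For GTNNs of large degree and generic smooth interfaces, the exponent is of order $k^{d/(d-1)}/p$ instead, from above and from below (Theorem \ref{thm:shock}). Here generic means belonging to an open dense set.

Our main result, Theorem \ref{thm:main}, uses this superlinear growth. For $k\ge C_dp^{d-1}$, a piecewise smooth function with a generic interface has best approximation error
\[
E_M(f)\asymp M^{-(k+2)},
\]
unless its pieces are polynomials of degree at most $k+1$. Thus neither the shock nor the dimension affects the order. This fails for $k\le c_dp^{d-1}$ when the jump does not vanish. In the plane, the same order holds for every analytic interface once $k$ exceeds a bound depending on $p$ and the interface.

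Our constant $C_d$ is large, so we treat low degrees separately in the plane. We find the exact order for every $k$ near a generic point of a shock (Theorem \ref{thm:plane}), and the exact global order for QTNNs and CTNNs (Theorem \ref{thm:qc}). For each $k$, at most one value of $p$ is excluded.

\subsection{Related works and comparison}
One line of research compares networks with finite elements. In dimension $d\ge2$, two-layer ReLU networks cannot represent locally supported linear elements \citep{He}. Two hidden layers with steps and powers of ReLU do represent finite element functions of any degree \citep{HJX}. Quadratic neurons were studied by \citet{Fan18}, and their parameter savings by \citet{Fan25}.

A second line concerns rates. For sufficiently smooth targets, two-layer networks with activation $\mathrm{ReLU}^{k+1}$ attain the order $k+2$ up to a logarithm \citep{SX}, and we treat the smooth pieces by a simple form of that Fourier argument. For planar targets with curved jumps, curvelets attain the $L^2$ error $M^{-1}$ up to logarithms \citep{CD}. Higher orders are reached by surflets, which use polynomial graphs on dyadic cubes \citep{surflets}, and by deep networks \citep{PV,IF}.

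The exponent $k^{d/(d-1)}$ comes from a classical count of coefficients. This count underlies the determinant method \citep{BP} and approximate implicitization \citep{Dokken}. It produces a polynomial that is small on a surface, but the gradient may be small too, and then the zero set need not be close to the surface. Fifth-order approximation by conics is known for curves of nonvanishing curvature \citep{Schaback}. Our results differ from these works as follows.
\begin{itemize}
\item \textbf{One hidden layer.} High orders on generic curved shocks are obtained without depth. Raising the power of the activation cannot do this (Remark \ref{rem:relu}).
\item \textbf{Nonsingular contact everywhere.} We obtain contact of order $k^{d/(d-1)}$, with nonzero gradient, at every point of a generic interface. The proof borrows two ideas: binomial hypersurfaces, used for Seshadri constants by \citet{Ito}, and the descending chains used in zero estimates \citep{MW}.
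\item \textbf{Matching lower bounds.} They hold for all weights.
\end{itemize}

\subsection{Organization}
Section 2 defines the networks and targets and constructs local elements from general neurons. Section 3 presents the approximation theorems. Section 4 concludes, and the appendix contains the longer proofs.

\section{General Transformation Neural Networks and Shocks}
\subsection{Two-layer architectures}
Let $\Omega\subset\R^d$ be a closed cube with sides parallel to the axes. Throughout, $d\ge2$, $n=d-1$, $k\ge1$, $1\le p<\infty$ and $\sigma(t)=\max(t,0)$. Let $\cP_j$ denote the real polynomials of total degree at most $j$. We consider the class
\[
\cF_{M,k}=\Big\{\sum_{i=1}^M a_i\,\sigma(\ell_i\psi_i)+c:\ a_i,c\in\R,\ \ell_i\in\cP_1,\ \psi_i\in\cP_k\Big\}
\]
and the error
\[
E_M(f)=\inf_{\phi\in\cF_{M,k}}\|f-\phi\|_{L^p(\Omega)}.
\]
QTNNs correspond to $k=1$ and CTNNs to $k=2$. For fixed $d$ and $k$, the number of parameters is proportional to $M$.

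Functions that agree almost everywhere on $\Omega$ are identified. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $d,k,p,\Omega$ and the target, but not on the sizes $M$ and $N$.

\subsection{Target functions}
For $F\in C^\infty(\Omega)$ put $D=\{x\in\Omega:F(x)>0\}$ and $\Gamma=\{x\in\Omega:F(x)=0\}$. Let $\cS$ be the set of $F$ such that $\Gamma$ meets the interior of $\Omega$ and $\nabla F\ne0$ on $\Gamma$. It is open in $C^\infty(\Omega)$. Our targets are
\begin{equation}\label{eq:target}
f=f_0+f_1\one_D,\qquad f_0,f_1\in C^\infty(\Omega),\quad F\in\cS .
\end{equation}
Two conditions are used, and only for lower bounds.
\begin{itemize}
\item[(J)] The jump $f_1$ has no zero on $\Gamma$.
\item[(N)] Some derivative of $f$ of order $k+2$ is nonzero at some point of $\Omega\setminus\Gamma$.
\end{itemize}

\subsection{Elements}
An \emph{element} is a function
\begin{equation}\label{eq:element}
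R\,\one_{\{q_1>0\}}\cdots\one_{\{q_r>0\}},
\end{equation}
where $R\in\cP_{k+1}$ and the $q_i$ are nonzero polynomials with $\deg q_1\le1$ and $\deg q_2+\dots+\deg q_r\le k$. In a single neuron, one polynomial determines both the mesh and the shape function. The next lemma separates the two.

\begin{lem}\label{lem:element}
There is $C=C(d,k)$ such that every sum of $N$ elements lies in the $L^p(\Omega)$ closure of $\cF_{CN,k}$.
\end{lem}
\begin{proof}
It suffices to treat one nonzero element in which $R$ is a monomial. Discard the constant factors among $q_2,\dots,q_r$ and append the factor $q=1$. Then $r\le k+2$. Choose integers $k_1=1$ and $k_i\ge\deg q_i$ with $k_2+\dots+k_r=k$, and factor $R=R_1\cdots R_r$ with $R_i\in\cP_{k_i}$. The functions
\[
\phi_t=\prod_{i=1}^r\frac{\sigma(q_i+tR_i)-\sigma(q_i)}{t}
\]
are bounded by $|R|$ and tend to \eqref{eq:element} almost everywhere as $t\downarrow0$. Hence they converge in $L^p$.

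For any polynomial $q$ and a large constant $c$, we have $2\sigma(q)=|q|+|q+c|-|c|$ on $\Omega$. So the $i$th factor of $\phi_t$ is a linear combination of six absolute values of polynomials in $\cP_{k_i}$. Absolute values multiply. Therefore $\phi_t$ is a combination of $6^r$ functions $|\ell\psi|=\sigma(\ell\psi)+\sigma(-\ell\psi)$ with $\ell\in\cP_1$ and $\psi\in\cP_k$.
\end{proof}

\section{Approximation Property}
We first decide when GTNNs contain simplicial spectral elements. We then treat shocks in any dimension, and finally compute exact orders in the plane.

\subsection{Reproduction of spectral elements}
\begin{thm}\label{thm:elements}
\emph{(i)} Let $k\ge d-1$. For any simplices $T_1,\dots,T_N$ and any $R_i\in\cP_{k+1}$, we have $E_{CN}(\sum_iR_i\one_{T_i})=0$, where $C=C(d,k)$.

\emph{(ii)} Let $k<d-1$. If $T$ is a $d$-simplex with a vertex in the interior of $\Omega$ and $0\ne R\in\cP_{k+1}$, then $E_M(R\one_T)>0$ for every $M$.
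\end{thm}
\begin{proof}
(i) The barycentric coordinates $\lambda_0,\dots,\lambda_d$ of a simplex $T$ sum to one, so $\prod_{i=0}^d(1-\one_{\{\lambda_i>0\}})=0$. Expanding gives the Brianchon--Gram identity, which writes $\one_T$ as a signed sum of products of at most $d$ half-space indicators. Apply Lemma \ref{lem:element}.

(ii) We use a sign count of the kind associated with fans in real geometry \citep{ABR}. Suppose $\phi_\nu\to R\one_T$ with $\phi_\nu\in\cF_{M,k}$. Write $\phi_\nu=\sum_{i=0}^MR_{i\nu}\one_{\{P_{i\nu}>0\}}$, where $R_{i\nu},P_{i\nu}\in\cP_{k+1}$ and $\|P_{i\nu}\|=1$. Along a subsequence, $P_{i\nu}\to P_i\ne0$.

Choose affine coordinates in which the vertex is the origin and $T$ is locally the positive orthant. For $\varepsilon\in\{\pm1\}^d$ and small $t>0$ put
\[
x^\varepsilon=(\varepsilon_1t,\ \varepsilon_2t^{d},\ \dots,\ \varepsilon_dt^{d^{d-1}}).
\]
Distinct monomials of degree less than $d$ give distinct powers of $t$. So for a fixed small $t$, the number $P_i(x^\varepsilon)$ is nonzero and has the sign of one term of $P_i$, the same term for all $\varepsilon$. This term omits a variable, and hence
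\[
\sum_\varepsilon\varepsilon_1\cdots\varepsilon_d\,\one_{\{P_i(x^\varepsilon)>0\}}=0 .
\]
On a fixed small ball around $x^\varepsilon$ and for large $\nu$, the network $\phi_\nu$ equals the polynomial $\pi_{\varepsilon\nu}=\sum_iR_{i\nu}\one_{\{P_i(x^\varepsilon)>0\}}$. Thus $\sum_\varepsilon\varepsilon_1\cdots\varepsilon_d\pi_{\varepsilon\nu}=0$. But in $\cP_{k+1}$ we have $\pi_{\varepsilon\nu}\to R$ for $\varepsilon=(1,\dots,1)$, and $\pi_{\varepsilon\nu}\to0$ otherwise. This gives $R=0$, a contradiction.
\end{proof}

In this sense, two-layer QTNNs contain the simplicial spectral elements only for $d=2$, and two-layer CTNNs only for $d=2,3$.

\subsection{Error bounds for functions with shocks}
\subsubsection{General approximation}
Call a set $S\subset\Omega$ \emph{$\tau$-resolvable} if there is a constant $C$ such that, for each $N\ge1$, some function $u_N$ has the following two properties.
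\begin{itemize}
\item $|u_N|\le C$ and $\|\one_S-u_N\|_{L^1(\Omega)}\le CN^{-\tau}$.
\item For every $R\in\cP_{k+1}$ and every half-space $H$, the function $R\one_Hu_N$ is a sum of at most $CN$ elements.
\end{itemize}
This property passes to finite disjoint unions. The next theorem shows that the smooth pieces and the interface then act independently on the order.

\begin{thm}\label{thm:upper}
Let $f$ be given by \eqref{eq:target}, and let $D$ be $\tau$-resolvable with $\tau>0$. If $f_0,f_1\in\cP_{k+1}$, then $E_M(f)\lesssim M^{-\tau/p}$. In general, if $\tau/p\ne k+2$, then
\[
E_M(f)\lesssim M^{-\min\{k+2,\,\tau/p\}}.
\]
\end{thm}
\begin{proof}
Put $\kappa=k+2$ and $\rho=\tau/p$, so that $\|\one_D-u_N\|_{L^p}\lesssim N^{-\rho}$. The first claim follows from Lemma \ref{lem:element} applied to $f_0+f_1u_N$.

We next show that each $g\in C^\infty(\Omega)$ has approximants
\begin{equation}\label{eq:ridge}
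g^{[N]}=\sum_{i\le CN}R_i\one_{H_i},\qquad\|g-g^{[N]}\|_{L^\infty}\lesssim N^{-\kappa},
\end{equation}
with $R_i\in\cP_{k+1}$ and half-spaces $H_i$. A smooth periodic extension gives
\[
g(x)=c_0+\sum_{0\ne\xi\in\mathbb Z^d}c_\xi\cos(\omega\,\xi^\top x+\vartheta_\xi),
\]
where $c_\xi$ decays faster than any power of $|\xi|$. For each $\xi$, cut $\Omega$ into $N_\xi=\lfloor N|\xi|^{-d-1}\rfloor$ slabs of equal width orthogonal to $\xi$. On each slab, replace the cosine by a Taylor polynomial of degree $k+1$. If $N_\xi=0$, drop the term. In both cases its error is $O(|c_\xi|(|\xi|^{d+2}/N)^\kappa)$. Summing over $\xi$ proves \eqref{eq:ridge}.

The product $f_1^{[N]}u_N$ would need $N^2$ elements, so we distribute the accuracy over levels. Put $v_0=u_1$ and $v_j=u_{2^j}-u_{2^{j-1}}$, so that $\|v_j\|_{L^p}\lesssim2^{-j\rho}$. For $2^J\le M<2^{J+1}$ define
\[
\phi=f_0^{[M]}+\sum_{j=0}^Jf_1^{[N_j]}\,v_j .
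\]
This is a sum of $O(M+\sum_j2^jN_j)$ elements, and
\[
\|f-\phi\|_{L^p}\lesssim M^{-\kappa}+M^{-\rho}+\sum_{j=0}^JN_j^{-\kappa}2^{-j\rho}.
\]
Fix $\theta$ strictly between $1$ and $\rho/\kappa$. Take $N_j=\lceil M2^{-\theta j}\rceil$ if $\rho>\kappa$, and $N_j=\lceil2^{\theta(J-j)}\rceil$ if $\rho<\kappa$. Geometric summation gives $O(M)$ elements and the error $O(M^{-\min\{\kappa,\rho\}})$. Lemma \ref{lem:element} completes the proof.
\end{proof}

The value of $\tau$ depends on how closely algebraic hypersurfaces can touch $\Gamma$. Let $\fm$ be the ideal of polynomials vanishing at the origin, and let $\cA_m=\R[x]/\fm^m$ with $m\ge2$. For $a\in\Omega$, let $G_a\in\cA_m$ be the \emph{jet} of $F$ at $a$, that is, the Taylor expansion of $F(a+\cdot)$. We call a jet $G\in\fm\setminus\fm^2$ \emph{$(j,m)$-regular} if
\begin{equation}\label{eq:regular}
\cP_j+G\fm=\cA_m .
\end{equation}
This is a maximal rank condition on a matrix that depends linearly on $G$, so it is Zariski open. It is unchanged when $G$ is multiplied by a unit.

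\begin{lem}\label{lem:resolve}
Let $Q_0\subset\Omega$ be a closed cube with sides parallel to the axes. If $j+d\le k$ and $G_a$ is $(j,m)$-regular for every $a\in\Gamma\cap Q_0$, then $D\cap Q_0$ is $(m/n)$-resolvable.
\end{lem}
\begin{proof}
By compactness, the surjections $(P,u)\mapsto P+G_au$ in \eqref{eq:regular} have uniformly bounded right inverses. Apply them to $G_a$ itself. This gives $P_a\in\cP_j$ and polynomials $w_a$ with $w_a(a)=0$, all with bounded coefficients, such that
\begin{equation}\label{eq:contact}
P_a(x)=(1-w_a(x))F(x)+O(|x-a|^m).
\end{equation}
In a cube of small side $h$ containing $a$, the signs of $P_a$ and $F$ can differ only where $|F|\lesssim h^m$. Since $\nabla F\ne0$ on $\Gamma$, this set has measure $O(h^{m+n})$.

Subdivide $Q_0$ dyadically down to side $h\asymp N^{-1/n}$, splitting only the cubes that meet $\Gamma$. At level $i$ there are $O(2^{in})$ such cubes, so the final partition has $O(N)$ members $Q$. Put $P_Q=P_a$ for some $a\in\Gamma\cap Q$ if there is one. Otherwise let $P_Q=\pm1$ be the sign of $F$ on $Q$. Then $u_N=\sum_Q\one_Q\one_{\{P_Q>0\}}$ has $L^1$ error $O(h^m)$.

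Each $\one_Q$ is a signed sum of $2^d$ products of $d$ half-space indicators. Since $d+j\le k$, the function $R\one_Hu_N$ is a sum of $O(N)$ elements.
\end{proof}

For the converse, we call $\Gamma$ \emph{$(k,\mu)$-rigid} at $a$ if no nonzero $P\in\cP_k$ has a restriction to $\Gamma$ that vanishes at $a$ to order greater than $\mu$.

\begin{lem}\label{lem:lower}
Let $f$ be given by \eqref{eq:target}.

\emph{(i)} If \emph{(N)} holds, then $E_M(f)\gtrsim M^{-(k+2)}$.

\emph{(ii)} If \emph{(J)} holds and $\Gamma$ is $(k,\mu)$-rigid at an interior point of $\Omega$, then $E_M(f)\gtrsim M^{-\mu/p}$.
\end{lem}

The proof is given in Appendix \ref{app:lower}.

\begin{rem}\label{rem:relu}
The proof of (ii) uses only that the approximant is piecewise polynomial of bounded degree, with breaks on $O(M)$ hypersurfaces of degree at most $k$. An interface is $(1,2)$-rigid wherever its second fundamental form is nonzero. So on a curved shock satisfying (J), two-layer networks with neurons $\sigma(w^\top x+b)^s$ have error at least of order $M^{-2/p}$, for every fixed integer $s\ge1$.
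\end{rem}

\subsubsection{Application to generic shocks}
The following lemma is the geometric core of the paper.

\begin{lem}\label{lem:generic}
\emph{(i)} For each integer $r\ge2$, the set of $F\in\cS$ whose jet is $(4d^2r^n,r^d)$-regular at every point of $\Gamma$ is open and dense in $\cS$.

\emph{(ii)} The set of $F\in\cS$ for which $\Gamma$ is $(k,\lfloor3nk^{d/n}\rfloor)$-rigid at some interior point of $\Omega$ is open and dense in $\cS$.
\end{lem}

The proof is given in Appendix \ref{app:generic}. Put
\begin{equation}\label{eq:r}
r=\big\lfloor(k/(5d^2))^{1/n}\big\rfloor .
\end{equation}
Let $\cG_k$ be the set in (ii), intersected with the set in (i) when $r\ge2$. It is open and dense in $\cS$, and it does not depend on $p$, $f_0$ or $f_1$.

\begin{thm}\label{thm:shock}
Let $k\ge5d^22^{d-1}$ and $F\in\cG_k$. Let $f$ be given by \eqref{eq:target} with $f_0,f_1\in\cP_{k+1}$, and assume \emph{(J)}; for example, $f=\one_D$. Then
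\[
M^{-3(d-1)k^{d/(d-1)}/p}\ \lesssim\ E_M(f)\ \lesssim\ M^{-c_dk^{d/(d-1)}/p},
\]
where $c_d>0$ depends only on $d$.
\end{thm}
\begin{proof}
We have $r\ge2$ and $4d^2r^n+d\le k$. By Lemma \ref{lem:resolve}, $D$ is $(r^d/n)$-resolvable. By \eqref{eq:r}, $r^d/n\ge c_dk^{d/n}$. Apply Theorem \ref{thm:upper} and Lemma \ref{lem:lower}(ii).
\end{proof}

The geometric order grows faster than $k$, so it eventually exceeds the order of the shape functions. This gives our main result.

\begin{thm}\label{thm:main}
Let $f$ be given by \eqref{eq:target}, and assume one of the following.
\begin{itemize}
\item[\emph{(a)}] $F\in\cG_k$ and $k\ge(15d^3)^d\,p^{d-1}$.
\item[\emph{(b)}] $d=2$, $F$ is real analytic near $\Omega$, and $k\ge k_0$, where $k_0$ depends only on $F$ and $p$.
\end{itemize}
Then $E_M(f)\lesssim M^{-(k+2)}$. If \emph{(N)} also holds, then
\[
E_M(f)\asymp M^{-(k+2)} .
\]
On the other hand, if $k\le(p/(3d-3))^{d-1}$, $F\in\cG_k$ and \emph{(J)} holds, then $E_M(f)\gtrsim M^{-k}$.
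\end{thm}
\begin{proof}
In case (a), \eqref{eq:r} gives $r\ge\lfloor15pd^3\rfloor\ge14pd^3$. Since $r\ge n$, we also have $k<5d^2(r+1)^n\le5e\,d^2r^n$, and hence $k+2\le14d^2r^n$. Therefore $r^d\ge pd(k+2)$. By Lemma \ref{lem:resolve}, $D$ is $\tau$-resolvable with $\tau=r^d/n>p(k+2)$. In case (b), Appendix \ref{app:analytic} shows that $D$ is $\tau$-resolvable for some $\tau>p(k+2)$.

In both cases, Theorem \ref{thm:upper} and Lemma \ref{lem:lower}(i) give the stated bounds. The last assertion follows from Lemma \ref{lem:lower}(ii), because its hypothesis gives $3nk^{d/n}/p\le k$.
\end{proof}

\subsection{Exact orders in the plane}
\subsubsection{General approximation}
Let $d=2$, write points as $(x,y)$, and put
\[
m_k=\dim\cP_k-1=k(k+3)/2 .
\]
Lemma \ref{lem:resolve} spends part of the degree of $\psi$ on localization. For exact orders, all of it must go to the interface.

For a function $g$ on an interval $I$, let $T(g,I)=\{(x,y):x\in I,\ y>g(x)\}$. Call $g$ \emph{admissible} if it is analytic, its graph lies on an algebraic curve of degree at most $k$, and $R\one_{T(g,I')}$ is a sum of at most four elements for all $R\in\cP_{k+1}$ and all intervals $I'\subset I$. Affine functions are admissible.

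\begin{lem}\label{lem:arcs}
Let $Q_0=I\times I_1\subset\Omega$ be a square and let $\gamma:I\to\R$. Suppose that, for each $N$, the interval $I$ splits into $O(N)$ intervals on each of which $\gamma$ is uniformly within $O(N^{-\tau})$ of an admissible function. Then $Q_0\cap T(\gamma,I)$ is $\tau$-resolvable.
\end{lem}
\begin{proof}
Take $u_N=\one_{Q_0}\sum\one_{T(g,I')}$, where the sum runs over the pieces. For affine $\lambda$ we have $\one_{\{y>g\}}\one_{\{y>\lambda\}}=\one_{\{y>\max(g,\lambda)\}}$. The graph of $g$ lies on an irreducible curve, so by B\'ezout's theorem either $g=\lambda$ or they agree at no more than $k$ points. The half-plane $\{y<\lambda\}$ is handled by complementation, and a vertical half-plane only shortens $I'$.

Thus the product of $\one_{T(g,I')}$ with a half-plane indicator is a signed sum of $O(1)$ functions of the same admissible type. Apply this to $H$ and to the two horizontal sides of $Q_0$.
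\end{proof}

\begin{thm}\label{thm:plane}
For each $k\ge1$ there is a proper algebraic subset $\Sigma_k$ of $\fm/\fm^{m_k+1}$ with the following property. Let $F$ be smooth near $a\in\R^2$, with $F(a)=0$ and jet outside $\Sigma_k$. Let $\Omega$ be a sufficiently small square centered at $a$. If $f$ in \eqref{eq:target} satisfies \emph{(J)} and \emph{(N)}, and $p\ne m_k/(k+2)$, then
\[
E_M(f)\asymp M^{-\min\left\{k+2,\ \frac{k(k+3)}{2p}\right\}}.
\]
\end{thm}
\begin{proof}
We impose three conditions at $a$: $\partial_yF\ne0$, $(k,m_k)$-regularity, and $(k,m_k)$-rigidity. Each is Zariski open (for rigidity, see Appendix \ref{app:generic}), so it suffices to check that each can hold.

Rigidity means that the Wronskian along $\Gamma$ of a basis of $\cP_k$ is nonzero. This holds at some point of the transcendental curve $y=e^x$. For regularity, take $F=y-x^k$ at $(1,1)$. The restrictions of $\cP_k$ to this curve are spanned by $m_k$ distinct powers of $x$, whose Wronskian is nonzero at $x=1$. So $\cP_k+(G_a)=\cA_{m_k}$. Since $G_a\in\cP_k$, this gives \eqref{eq:regular}.

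Now let $F$ satisfy the three conditions, say with $\partial_yF(a)>0$. For $b=(b_1,b_2)\in\Gamma$ near $a$, take $P_b\in\cP_k$ as in \eqref{eq:contact}. These polynomials have bounded coefficients, and $\nabla P_b(b)=\nabla F(b)$. By the implicit function theorem there is a rectangle $U$ around $a$ in which $\{F>0\}$ lies above a graph $\gamma$ and each $\{P_b>0\}$ is the region above an analytic graph $g_b$. Moreover, $|g_b(x)-\gamma(x)|\lesssim|x-b_1|^{m_k}$.

If $\Omega\subset U$, then $\one_{T(g_b,[s,t])}=(\one_{\{x>s\}}-\one_{\{x>t\}})\one_{\{P_b>0\}}$ on $\Omega$, so $g_b$ is admissible. With $N$ equal intervals, Lemma \ref{lem:arcs} shows that $D$ is $m_k$-resolvable. Apply Theorem \ref{thm:upper} and Lemma \ref{lem:lower}.
\end{proof}

\subsubsection{Application to QTNNs and CTNNs}
For these two architectures the upper bound is global and needs no genericity. Osculating conics degenerate at inflection points, of which there may be infinitely many. The following lemma, proved in Appendix \ref{app:conic}, shows that this does not affect the order.

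\begin{lem}\label{lem:conic}
Let $\gamma$ be smooth on a compact interval. For each $N$, the interval splits into $O(N)$ pieces on each of which $\gamma$ is uniformly within $O(N^{-5})$ of an analytic function whose graph lies on a line or a conic.
\end{lem}

\begin{thm}\label{thm:qc}
Let $d=2$, and let $f$ be given by \eqref{eq:target} with any $F\in\cS$. Then
\[
E_M(f)\lesssim M^{-2/p}\ \text{ for QTNNs},\qquad
E_M(f)\lesssim M^{-\min\{4,\,5/p\}}\ \text{ for CTNNs and }p\ne5/4 .
\]
Suppose that \emph{(J)} holds and no arc of $\Gamma$ lies on an algebraic curve of degree at most $k$. Then the reverse inequalities hold for QTNNs, and for CTNNs with $p>5/4$. For CTNNs with $p<5/4$, the reverse inequality holds under \emph{(N)}.
\end{thm}
\begin{proof}
Divide $\Omega$ into finitely many small squares. In each square that meets $\Gamma$, the set $D$ lies above a smooth graph, after exchanging or reflecting the coordinates. For $k=1$, chords and Lemma \ref{lem:arcs} show that $D$ is $2$-resolvable.

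Let $k=2$. We claim that a non-affine analytic function $g$ whose graph lies on a conic $\{P=0\}$ is admissible. The conic is nondegenerate, and we choose the sign of $P$ to be positive on the convex side of each branch. The set $T(g,I')$ differs from the set above the chord by the cap between arc and chord. This cap is the intersection of $\{P>0\}$ with the slab between the chord and the parallel tangent of the arc. That is also true for a hyperbola, because a tangent separates its two branches. So the cap and the set above the chord cost two elements each, which proves the claim. By Lemmas \ref{lem:arcs} and \ref{lem:conic}, $D$ is $5$-resolvable.

Theorem \ref{thm:upper} now gives both upper bounds. If the Wronskian of a basis of $\cP_k$ vanished along an arc of $\Gamma$, that basis would be linearly dependent on a subarc. Hence the hypothesis makes $\Gamma$ $(k,m_k)$-rigid at an interior point. Lemma \ref{lem:lower} gives the lower bounds.
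\end{proof}

Table \ref{tab:orders} lists the first exponents. In $L^1$, a shock already leaves the order of CTNNs unchanged. In $L^2$, the same is true locally from $k=4$ on.

\begin{table}[htbp]
\centering
\caption{The exact exponent $s$ in $E_M(f)\asymp M^{-s}$ in the plane, under the hypotheses of Theorem \ref{thm:qc} for $k=1,2$ and of Theorem \ref{thm:plane} for $k=3,4$.}
\label{tab:orders}
\medskip
\begin{tabular}{lcccc}
\toprule
 & QTNN ($k=1$) & CTNN ($k=2$) & $k=3$ & $k=4$\\
\midrule
No shock, under (N) & $3$ & $4$ & $5$ & $6$\\
Shock, $L^1$ & $2$ & $4$ & $5$ & $6$\\
Shock, $L^2$ & $1$ & $5/2$ & $9/2$ & $6$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Two-layer ReLU GTNNs with polynomial transformations contain the simplicial spectral elements, as limits, exactly when the degree of the neuron is at least the dimension. Their trainable algebraic mesh follows a generic interface to an order that is superlinear in the degree. For large degree, this removes the effect of a generic shock on the approximation order in every dimension.

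These results concern best approximation. They do not bound the weights or analyze training. The constants depend on the dimension, the degree and the target, so we make no claim of tractability as $d\to\infty$.

We do not know whether Theorem \ref{thm:main}(a) holds for every smooth interface, or what the exact geometric order is for $d\ge3$. Trigonometric transformations are not covered by our arguments.

\appendix
\section{Proofs for Lemmas and Theorems}
\subsection{Proof of Lemma \ref{lem:lower}}\label{app:lower}
We use the standard sublevel estimate \citep{CCW}: if $i\ge1$ and $|u^{(i)}|\ge1$ on an interval, then the part of that interval where $|u|\le\delta$ has measure at most $C_i\delta^{1/i}$. Let $\phi\in\cF_{M,k}$.

(i) By (N), there are a ball in $\Omega\setminus\Gamma$ and a direction $e$ such that $|\partial_e^{k+2}f|\ge c>0$ on the ball. Consider the segments of a fixed length in this ball that are parallel to $e$. On each of them, $\phi$ is piecewise polynomial of degree $k+1$ with at most $(k+1)M$ breakpoints.

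Divide the segment into $2(k+1)M$ intervals of equal length $h$. At least half of them have no interior breakpoint. On each of these, the sublevel estimate gives $|f-\phi|\gtrsim h^{k+2}$ on at least half of the interval. Integrating over the segments proves (i).

(ii) After permuting coordinates, write $\Gamma$ near the rigid point $a=(a',a_d)$ as $x_d=\gamma(x')$. For $P\in\cP_k$ of norm one, put $u_P(x')=P(x',\gamma(x'))$. By rigidity and compactness, there is $c>0$ such that for each such $P$, some directional derivative of $u_P$ of order at most $\mu$ has modulus at least $2c$ at $a'$. It then has modulus at least $c$ on a ball $B$ around $a'$ that is independent of $P$. The sublevel estimate and Fubini's theorem give
\[
|\{x'\in B:|u_P(x')|\le\delta\}|\le C\delta^{1/\mu},\qquad\delta>0 .
\]
(If the derivative has order zero, this set is empty for $\delta<c$.)

Let $L_{x'}$ be the vertical segment of length $2\delta$ centered at $(x',\gamma(x'))$. If $P$ has a zero on $L_{x'}$, then $|u_P(x')|\le C\delta$. Apply this to the normalized nonzero factors $\ell_i,\psi_i$ of $\phi$, of which there are at most $2M$. If $\delta=c'M^{-\mu}$ with $c'$ small, then for at least half of the points $x'\in B$ none of these factors vanishes on $L_{x'}$.

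On such a segment, $\phi$ is one polynomial of degree at most $k+1$. By (J), $f$ is within $O(\delta)$ of a step function whose jump is bounded away from zero. By scaling, the $L^p$ distance of a unit step from these polynomials is a fixed positive multiple of $\delta^{1/p}$. Hence $\int_{L_{x'}}|f-\phi|^p\gtrsim\delta$ when $c'$ is small. Integrating in $x'$ proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:generic}}\label{app:generic}
\emph{Step 1: a model hypersurface.} For an integer $r\ge2$, put $v=(r^n,r^{n-1},\dots,1)$ and $G^*=z^v-1$. We take jets at $z=(1,\dots,1)$. Near that point, $\{G^*=0\}$ has the local coordinates $t_1,\dots,t_n$ given by
\[
z_1=t_1,\qquad z_i=t_it_{i-1}^{-r}\quad(2\le i\le n),\qquad z_d=t_n^{-r}.
\]
For $b\in\mathbb Z^d$, the monomial $z^b$ restricts to $t^\alpha$, where
\begin{equation}\label{eq:lattice}
\alpha_i=b_i-rb_{i+1},\qquad1\le i\le n .
\end{equation}
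The map $b\mapsto\alpha$ is onto $\mathbb Z^n$, and its kernel is $\mathbb Zv$.

Let $m=r^d$ and $0\le\alpha_i<m$. After subtracting a multiple of $v$, we can solve \eqref{eq:lattice} with $0\le b_1<r^n$. Since $|b_{i+1}|\le(|b_i|+m)/r$, induction gives $|b_i|\le2r^n$ for all $i$. So $(z_1\cdots z_d)^{2r^n}z^b$ is a polynomial of degree at most $j=4dr^n$.

These monomials $t^\alpha$ span $\cA_m/(G^*)$, and the common prefactor is a unit. Hence $\cP_j+(G^*)=\cA_m$. As $G^*\in\cP_j$, the jet of $G^*$ is $(j,m)$-regular.

\emph{Step 2: raising the codimension.} Step 1 shows that the irregular jets have positive codimension. That is not enough, because an interface supplies an $n$-parameter family of jets. We raise the codimension to $d$ at the cost of a factor $d$ in the degree.

Work over $\mathbb C$ and write $x=(x',x_d)$. Let $X$ be the irreducible variety of jets $G\in\fm/\fm^m$ with $\partial_dG(0)\ne0$. Let $Z_0\subset X$ consist of the jets that are not $(j,m)$-regular. It is closed, and $Z_0\ne X$ by Step 1. Consider the maps
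\begin{equation}\label{eq:maps}
\Phi(x)=\big(x',\,(1+\lambda(x'))x_d+\lambda'(x')\big),
\end{equation}
where $\lambda,\lambda'$ are linear forms. They form an irreducible family that contains the identity. They act on $X$ by $G\mapsto G\circ\Phi^{-1}$, polynomially in $(\lambda,\lambda',G)$. Define
\[
Z_{i+1}=\{G\in X:\ G\circ\Phi^{-1}\in Z_i\text{ for all }\Phi\text{ in \eqref{eq:maps}}\}.
\]
These sets are closed, decreasing, and invariant under multiplication by units.

We claim that $Z_i$ and $Z_{i+1}$ have no common irreducible component. Suppose $Y$ is one. The jets $w\cdot(G\circ\Phi^{-1})$, with $w$ a unit, $G\in Y$ and $\Phi$ in \eqref{eq:maps}, form an irreducible subset of $Z_i$ that contains $Y$. This subset must equal $Y$. So each unit and each $\Phi$ maps $Y$ into itself, and hence onto itself by dimension. Therefore $Y$ is invariant under the group that they generate.

This group contains the shear $S_g(x)=(x',x_d+g(x'))$ for every linear form $g$. For $\Phi(x)=(x',(1+x_l)x_d)$ with $l\le n$, we have
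\[
\Phi\circ S_g\circ\Phi^{-1}\circ S_{-g}=S_{x_lg},\qquad S_g\circ S_{\tilde g}=S_{g+\tilde g}.
\]
So the group contains $S_g$ for every polynomial $g$ with $g(0)=0$. Every jet in $X$ is a unit times $x_d-g(x')$ for such a $g$, so the group is transitive on $X$. Thus $Y=X$, a contradiction.

It follows that the dimension drops at each step, and $Z_n$ is empty or has codimension at least $n+1=d$ in $X$.

Let $G\notin Z_n$. Then $G=G'\circ\Psi$, where $G'$ is $(j,m)$-regular and $\Psi$ is a composition of $n$ maps \eqref{eq:maps}. Such a composition is a polynomial map of degree at most $d$. Composing the identity $\cP_j+G'\fm=\cA_m$ with $\Psi$ shows that $G$ is $(dj,m)$-regular.

The rank of a real matrix is the same over $\R$ and $\mathbb C$. We may also permute the coordinates. Hence the real jets in $\fm\setminus\fm^2$ that are not $(dj,m)$-regular form a semialgebraic set $Z$ of codimension at least $d+1$ in $\cA_m$.

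\emph{Step 3: proof of (i).} The set in (i) is open, because regularity is an open condition and $\Omega$ is compact. For density, fix $F\in\cS$ and consider the map
\[
\Omega\times Z\to\cP_{m-1},\qquad(a,G)\mapsto(G-G_a)(\cdot-a).
\]
It is smooth, and its domain is a finite union of manifolds of dimension less than $\dim\cA_m=\dim\cP_{m-1}$. So its image has measure zero. For any small $R$ outside the image, $F+R$ belongs to $\cS$ and has no jet in $Z$. Since $dj=4d^2r^n$, this proves (i).

\emph{Step 4: proof of (ii).} Rigidity at $a$ is equivalent to injectivity of the map
\[
\cP_k\times\cP_{\mu-1}\to\cA_{\mu+1},\qquad(P,u)\mapsto P+G_au .
\]
It is therefore a Zariski open condition on the jet, and the set in (ii) is open. If one rigid jet exists, density follows by adding to $F$ a small polynomial that vanishes at a chosen interior point of $\Gamma$.

Use Step 1 with $r=\lfloor k^{1/n}\rfloor+1$. Since $v_1=r^n>k$, distinct monomials of degree at most $k$ restrict to distinct monomials $t^\alpha$, and $-rk\le\alpha_i\le k$. So for $0\ne P\in\cP_k$, the function $(t_1\cdots t_n)^{rk}P(z(t))$ is a nonzero polynomial of degree at most $n(r+1)k\le3nk^{d/n}$. Its order of vanishing at $t=(1,\dots,1)$ cannot exceed its degree. \qed

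\subsection{Proof of case (b) of Theorem \ref{thm:main}}\label{app:analytic}
Divide $\Omega$ into finitely many small closed squares $Q_0$. In each one that meets $\Gamma$, we may assume that $D$ lies above the graph of a function $\gamma$ that is analytic near the closed side of $Q_0$. We show that $D\cap Q_0$ is $m$-resolvable for $m=\lfloor p(k+2)\rfloor+1$ and all large $k$.

Suppose first that $\gamma$ is algebraic. Then $D\cap Q_0$ is semialgebraic. Once $k$ is at least the sum of the degrees of its defining polynomials, $R\one_H\one_{D\cap Q_0}$ is a sum of boundedly many elements. So the set is $\tau$-resolvable for every $\tau$.

Suppose next that $\gamma$ is not algebraic. Fix $i$ with $m_i\ge2pi$. At each point of the graph, some finite jet along the graph is injective on $\cP_i$, and it remains injective nearby. By compactness, the vanishing orders of the nonzero members of $\cP_i$ along the graph are bounded by some $\nu_*$.

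Translate a point of $\Gamma\cap Q_0$ to the origin. By counting dimensions, some nonzero $q\in\cP_i$ vanishes there along $\Gamma$ to an order $\nu$ with $2pi\le\nu\le\nu_*$. Consider the polynomials
\[
x^sq^{2l},\qquad0\le s<2\nu,\quad l\ge0,\quad s+2\nu l<m .
\]
Their restrictions to $\Gamma$ have the vanishing orders $0,1,\dots,m-1$, and their $y$-derivatives vanish at the origin. The class of a polynomial in $\cA_m/G_0\fm$ is determined by its restriction to $\Gamma$ modulo $x^m$ and by its $y$-derivative at the origin. Hence these polynomials and $y$ span the quotient.

Their degrees are at most $2\nu_*+im/\nu\le2\nu_*+(k+3)/2$, which is at most $k-2$ for large $k$. So every jet along $\Gamma\cap Q_0$ is $(k-2,m)$-regular, and Lemma \ref{lem:resolve} applies. \qed

\subsection{Proof of Lemma \ref{lem:conic}}\label{app:conic}
We use the following case of a theorem of \citet{GG}: if a real function $u$ is of class $C^3$ on a compact interval, then $|u|^{1/3}$ is absolutely continuous there.

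Take the interval to be $[0,1]$, and put
\[
h=1/N,\qquad w=|\gamma''|^{1/3}+h,\qquad V(x)=x+\operatorname{Var}_{[0,x]}|\gamma''|^{1/3}.
\]
The function $V$ is finite, continuous and strictly increasing. Starting from $x_0=0$, set $w_i=w(x_i)$ and define $x_{i+1}$ by $V(x_{i+1})-V(x_i)=w_i/2$. The last interval ends at $1$ and may have a smaller increment. Then
\[
w_i\ge h,\qquad\sum_iw_i\le2V(1)+\max w\lesssim1 .
\]
The interval $I_i=[x_i,x_{i+1}]$ has length $l_i\le w_i/2$, and $w_i/2\le w\le3w_i/2$ on it. It suffices to use $O(w_i/h)$ pieces on $I_i$.

If $w_i\le4h$, then $|\gamma''|\lesssim h^3$ on $I_i$ and $l_i\le2h$. The chord has error $O(h^5)$.

If $w_i>4h$, then $w_i/4\le|\gamma''|^{1/3}\le3w_i/2$ on $I_i$. For $t\in[0,1]$ put
\[
\tilde\gamma(t)=\frac{\gamma(x_i+l_it)-\gamma(x_i)-\gamma'(x_i)\,l_it}{w_i^3\,l_i^2}.
\]
Then $1/64\le|\tilde\gamma''|\le4$ and $|\tilde\gamma^{(5)}|\lesssim l_i^3/w_i^3\lesssim1$. By interpolation, $\tilde\gamma$ is bounded in $C^5[0,1]$, uniformly in $i$ and $N$.

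Fix $t_0$, let $s=t-t_0$, and let $z$ be the height above the tangent line at $t_0$. Along the graph, $s^2$, $sz$ and $z^2$ vanish to the orders $2$, $3$ and $4$, with leading coefficients bounded away from zero. So there are uniformly bounded $\alpha_1,\alpha_2,\alpha_3$ such that
\[
z-\alpha_1s^2-\alpha_2sz-\alpha_3z^2=O(|s|^5)
\]
along the graph. By the implicit function theorem, the zero set of the left side has an analytic branch within $O(|s|^5)$ of $\tilde\gamma$ for $|s|\le s_0$, where $s_0>0$ is uniform.

Divide $[0,1]$ into $L=\lceil w_i/(s_0h)\rceil$ equal pieces and use one such branch on each. Affine maps preserve conics. After undoing the scaling, the error is $O(w_i^3l_i^2L^{-5})=O(h^5)$. \qed

\begin{thebibliography}{99}

\bibitem[Andradas et al.(1996)]{ABR}
C. Andradas, L. Br\"ocker and J. M. Ruiz. \emph{Constructible Sets in Real Geometry}. Springer, 1996.

\bibitem[Barron(1993)]{Barron}
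A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem[Bombieri and Pila(1989)]{BP}
E. Bombieri and J. Pila. The number of integral points on arcs and ovals. \emph{Duke Math. J.}, 59:337--357, 1989.

\bibitem[Cand\`es and Donoho(2004)]{CD}
E. J. Cand\`es and D. L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. \emph{Comm. Pure Appl. Math.}, 57:219--266, 2004.

\bibitem[Carbery et al.(1999)]{CCW}
A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 12:981--1015, 1999.

\bibitem[Chandrasekaran et al.(2009)]{surflets}
V. Chandrasekaran, M. B. Wakin, D. Baron and R. G. Baraniuk. Representation and compression of multidimensional piecewise functions using surflets. \emph{IEEE Trans. Inform. Theory}, 55:374--400, 2009.

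\bibitem[Dokken(2001)]{Dokken}
T. Dokken. Approximate implicitization. In \emph{Mathematical Methods for Curves and Surfaces: Oslo 2000}, pages 81--102. Vanderbilt University Press, 2001.

\bibitem[Fan et al.(2018)]{Fan18}
F. L. Fan, W. Cong and G. Wang. A new type of neurons for machine learning. \emph{Int. J. Numer. Methods Biomed. Eng.}, 34:e2920, 2018.

\bibitem[Fan et al.(2025)]{Fan25}
F. L. Fan, H. C. Dong, Z. Wu, L. Ruan, T. Zeng, Y. Cui and J. X. Liao. One neuron saved is one neuron earned: on parametric efficiency of quadratic networks. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 47:9702--9717, 2025.

\bibitem[Ghisi and Gobbino(2013)]{GG}
M. Ghisi and M. Gobbino. Higher order Glaeser inequalities and optimal regularity of roots of real functions. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)}, 12:1001--1021, 2013.

\bibitem[He et al.(2020)]{He}
J. He, L. Li, J. Xu and C. Zheng. ReLU deep neural networks and linear finite elements. \emph{J. Comput. Math.}, 38:502--527, 2020.

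\bibitem[Hu et al.(2026)]{HJX}
J. Hu, P. Jin and S. Xu. Exact representation of piecewise polynomial finite element functions by two-hidden-layer multilayer perceptrons. arXiv:2609.39856, 2026.

\bibitem[Imaizumi and Fukumizu(2019)]{IF}
M. Imaizumi and K. Fukumizu. Deep neural networks learn non-smooth functions effectively. In \emph{Proceedings of AISTATS}, 2019.

\bibitem[Ito(2014)]{Ito}
A. Ito. Seshadri constants via toric degenerations. \emph{J. Reine Angew. Math.}, 695:151--174, 2014.

\bibitem[Masser and W\"ustholz(1981)]{MW}
D. W. Masser and G. W\"ustholz. Zero estimates on group varieties I. \emph{Invent. Math.}, 64:489--516, 1981.

\bibitem[Petersen and Voigtlaender(2018)]{PV}
P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Netw.}, 108:296--330, 2018.

\bibitem[Schaback(1993)]{Schaback}
R. Schaback. Planar curve interpolation by piecewise conics of arbitrary type. \emph{Constr. Approx.}, 9:373--389, 1993.

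\bibitem[Siegel and Xu(2022)]{SX}
J. W. Siegel and J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. \emph{Appl. Comput. Harmon. Anal.}, 58:1--26, 2022.

\bibitem[Wang and Gu(2025)]{WG}
X. Wang and Y. Gu. General transformation neural networks: A class of parametrized functions for high-dimensional function approximation. arXiv:2510.20142, 2025.

\bibitem[Yarotsky(2017)]{Yarotsky}
D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.}, 94:103--114, 2017.

\end{thebibliography}
\end{document}
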